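\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bR}{\bm R}
\newcommand{\bQ}{\bm Q}
\newcommand{\bD}{\bm D}
\newcommand{\bJ}{\bm J}
\newcommand{\bI}{\bm I}
\newcommand{\bT}{\bm T}
\newcommand{\bH}{\bm H}
\newcommand{\bC}{\bm C}
\newcommand{\bXi}{\bm\Xi}
\newcommand{\bxi}{\bm\xi}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\title{The Departure of an Autoregressive Window from the Cosine Class, Derived from One Convolution Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a real, stable autoregressive process of order $p$ and a window of length $M\ge2p+1$, Thornton showed that the inverse covariance differs from a matrix diagonalized by the type-II discrete cosine transform only in two $p\times p$ corner blocks. He factored these blocks, evaluated their determinant in terms of the poles, and found that the difference has rank twice the number of nonzero poles. We give a shorter proof of the whole theorem, based on one convolution identity used twice. Splitting its sum at the edge of the window gives the corner block already factored. Comparing two of its instances shows that each pole $\zeta$ multiplies the Toeplitz-plus-Hankel factor of the block by $\bI-\zeta\bC$, with $\bC$ a companion matrix, and this gives the determinant. Repeated and zero poles need no separate treatment. When no pole is zero we also determine the inertia of the corner block, which lowers the bound on the shift in the interlacing of the covariance eigenvalues with the spectrum samples from $2p$ to $2\lceil p/2\rceil$.
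\end{abstract}

\begin{IEEEkeywords}
Karhunen-Lo\`eve transform, autoregressive processes, discrete cosine transform, Toeplitz-plus-Hankel matrices, companion matrices.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{he} type-II discrete cosine transform (DCT-II)~\cite{ahmed} serves as a fixed substitute for the Karhunen-Lo\`eve transform of a correlated window. For a first-order Markov process the reason is visible in the precision, the inverse of the covariance, which the DCT-II diagonalizes once two corner entries are changed~\cite{jain}. At order $p$ the change is confined to the first and last $p$ samples~\cite{unification}. Thornton~\cite[Thm.~1]{thornton} determined it exactly for stable processes and windows of length at least $2p+1$, giving its entries, a factorization, a determinant and the rank. His eigenvector description, interlacing bounds and fast transform for the autoregressive window all start from that theorem, which is the subject of this paper.

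The banded form of the precision is classical~\cite{siddiqui,galbraith}. The proof in~\cite{thornton} obtains it from the Gaussian density and factors the corner block by matching three sums. Its longest step is the evaluation of the Toeplitz-plus-Hankel determinant
\begin{equation}\label{eq:TH}
\det\bigl[a_{i-j}+a_{i+j+1}\bigr]_{0\le i,j<p}=\prod_{j}(1-\zeta_j)\prod_{i<j}(1-\zeta_i\zeta_j),
\qquad \sum_ma_mz^m=\prod_{j=1}^p(1-\zeta_jz),
\end{equation}
by a degree bound, two families of singular cases, a density argument and divisibility by irreducible polynomials in the $p$ poles. Reznik~\cite{reznik} later derived the same $p\times p$ block at the center of a folded window, as a Gram matrix plus a Hankel matrix, without evaluating its determinant. Formula~\eqref{eq:TH} is older than both papers. The determinant belongs to the family in Jury's stability criterion~\cite{jury}. Uray~\cite[Thm.~3.2 and Lemma~3.5]{uray} evaluates it through a resultant and two similarity transformations, and it is a special case of a formula that Basor and Morrison~\cite[Thm.~4.6]{basor} obtain from a Fredholm expansion. It also follows from Weyl's denominator formula (Remark~\ref{rem:weyl}).

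The first result is a proof of Thornton's theorem that uses none of these evaluations (Section~\ref{sec:departure}). One line verifies the rows of the precision, and one identity then supplies both the factored corner block and a companion-matrix step that gives~\eqref{eq:TH}. Two of the ingredients are borrowed. The identity is an entrywise form of the standard product rules for Toeplitz and Hankel operators~\cite[Prop.~2.14]{bottcher}, and adjoining one root at a time is the classical way to prove Orlando's formula for Hurwitz determinants~\cite[Ch.~XV]{gantmacher}. What this paper adds is the factorization~\eqref{eq:step}, which we have not seen elsewhere, and the derivation of that factorization and of the corner block from the same identity.

The second result is the inertia of the corner block when no pole is zero (Section~\ref{sec:inertia}), which~\cite{thornton} reports numerically for particular windows. The proof of the theorem does not depend on it.

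\section{Setting}\label{sec:setting}

We keep the notation of~\cite{thornton}. Fix $p\ge1$ and a polynomial with real coefficients
\[
a(z)=\sum_{m=0}^pa_mz^m=1-\sum_{m=1}^p\phi_mz^m=\prod_{j=1}^p(1-\zeta_jz),\qquad|\zeta_j|<1.
\]
The poles $\zeta_j$ may be complex, repeated or zero. The number $p_0$ of nonzero poles is the degree of $a$. Let $\psi_n$ be the Taylor coefficients of $1/a(z)$. The coefficients of every polynomial and power series are extended by zero to all integer indices.

Let $\varepsilon_t$ be white noise of variance $\sigma^2>0$, not necessarily Gaussian. The stationary solution of $\sum_ma_mx_{t-m}=\varepsilon_t$ is $x_t=\sum_n\psi_n\varepsilon_{t-n}$, with autocovariance $r_k$ and spectrum $S(\omega)=\sigma^2/|a(e^{i\omega})|^2$. Computing $E[\varepsilon_0x_n]$ from each of these two equations gives the Yule-Walker relations
\begin{equation}\label{eq:yw}
\sum_ma_mr_{n+m}=\sigma^2\psi_n,\qquad n\in\Z.
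\end{equation}

A window of length $M\ge2p+1$ has covariance $\bR=[r_{i-j}]_{0\le i,j<M}$, which is positive definite because $S>0$, and precision $\bQ=\bR^{-1}$. The exchange matrix $\bJ$ reverses the coordinates, and $\bm e_n$ is the $n$th unit vector. The \emph{corner blocks} are the positions with $i,j<p$ and those with $i,j\ge M-p$.

Put $c_k=\sum_\ell a_\ell a_{\ell+k}$ for $k\in\Z$, so that $c_{-k}=c_k$ and $c_k=0$ for $|k|>p$. The member of the DCT-II class with this symbol is the $M\times M$ matrix
\begin{equation}\label{eq:class}
(\bT_c+\bH_c)_{ij}=c_{i-j}+c_{i+j+1}+c_{2M-1-i-j}.
\end{equation}
The third term is the wrap-around that~\cite{thornton} absorbs by extending $c$ with period $2M$. This matrix is symmetric and commutes with $\bJ$. The DCT-II diagonalizes it, with eigenvalues $\sigma^2/S(\pi k/M)$ for $0\le k<M$~\cite{sanchez}, a fact used only in Section~\ref{sec:inertia}. Finally, $\bT_a=[a_{i-j}]$ and $\bH_a=[a_{i+j+1}]$ are $p\times p$ matrices indexed from zero.

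\section{The Departure from the Cosine Class}\label{sec:departure}

\begin{theorem}[{Thornton~\cite[Thm.~1]{thornton}}]\label{thm:departure}
Let $a$ be real and stable as above, let $M\ge2p+1$, and put $\bD=\bT_c+\bH_c-\sigma^2\bQ$.

(a) [precision] $\bJ\bQ\bJ=\bQ$. Outside the corner blocks $\sigma^2Q_{ij}=c_{i-j}$, so $Q_{ij}=0$ for $|i-j|>p$. In the top-left block, of which the bottom-right block is the mirror image,
\[
\sigma^2Q_{ij}=\sum_{\ell=0}^{\min(i,j)}a_\ell a_{\ell+|i-j|}.
\]

(b) [departure] $\bJ\bD\bJ=\bD$, and $\bD$ vanishes outside the corner blocks. Its top-left block is $\bD_1=\bH_a(\bH_a+\bT_a)$, with entries
\begin{equation}\label{eq:entries}
D_{ij}=c_{i+j+1}+\sum_{\ell=\min(i,j)+1}^{p-|i-j|}a_\ell a_{\ell+|i-j|}.
\end{equation}
For $p=1$ this is $\bD=-\phi_1(1-\phi_1)(\bm e_0\bm e_0^\T+\bm e_{M-1}\bm e_{M-1}^\T)$.

(c) [determinant]
\[
\det\bD_1=(-1)^{p(p-1)/2}a_p^{\,p}\prod_{j=1}^p(1-\zeta_j)\prod_{i<j}(1-\zeta_i\zeta_j).
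\]

(d) [rank] $\operatorname{rank}\bD=2\operatorname{rank}\bD_1=2p_0\le2p$. In particular, $\bD_1$ is nonsingular and $\bD$ has rank $2p$ exactly when no pole is zero, that is, when $\phi_p\ne0$.
\end{theorem}

\begin{proof}
\emph{The identity.} For any complex polynomial $f$ put
\[
\Xi_{sj}(f)=f_{s-j}+f_{s+j+1},\qquad c_k(f)=\sum_\ell f_\ell f_{\ell+k}=c_{-k}(f),
\]
with no conjugation. Let $\bXi(f)$ be the block $0\le s,j<p$, so that $\bXi(a)=\bT_a+\bH_a$ and $\bXi(1)=\bI$. Each of the two terms of $\Xi_{sj}(f)$ contributes one autocorrelation to
\begin{equation}\label{eq:key}
\sum_{s\in\Z}f_{i+s+1}\,\Xi_{sj}(f)=c_{i+j+1}(f)+c_{i-j}(f),\qquad i,j\in\Z.
\end{equation}

(a) \emph{The rows of the precision.} Since $\bR$ commutes with $\bJ$, so do $\bQ$ and $\bD$. It is therefore enough to treat the rows $i<M-p$, which include the mirror images of all the others. For such a row and $0\le k<M$, \eqref{eq:yw} gives
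\[
\sum_{j=0}^{M-1}\Bigl(\sum_{t=0}^{i}a_{i-t}a_{j-t}\Bigr)r_{j-k}
=\sigma^2\sum_{t=0}^{i}a_{i-t}\psi_{t-k}=\sigma^2\delta_{ik}.
\]
The first equality holds because the indices $j=t,\dots,t+p$ lie in the window, and the second compares coefficients in $a\cdot(1/a)=1$. Hence
\begin{equation}\label{eq:row}
\sigma^2Q_{ij}=\sum_{t\ge0}a_{i-t}a_{j-t}=\sum_{\ell=0}^{\min(i,j)}a_\ell a_{\ell+|i-j|},\qquad i<M-p.
\end{equation}
The last sum is all of $c_{i-j}$ when $\max(i,j)\ge p$, which proves (a).

(b) \emph{Splitting the identity.} For $i<M-p$ the third term of~\eqref{eq:class} vanishes, so $(\bT_c+\bH_c)_{ij}$ is the sum~\eqref{eq:key} with $f=a$. Its term at $s=-1-t<0$ is $a_{i-t}a_{j-t}$, and by~\eqref{eq:row} these terms add up to $\sigma^2Q_{ij}$. What remains is
\begin{equation}\label{eq:split}
D_{ij}=\sum_{s\ge0}a_{i+s+1}\,(a_{s-j}+a_{s+j+1}).
\end{equation}
Only $s<p$ contributes. The first factor then vanishes for $i\ge p$ and the second for $j\ge p$, and for $i,j<p$ the sum is the $(i,j)$ entry of $\bH_a\bXi(a)$. Subtracting~\eqref{eq:row} from~\eqref{eq:class} gives~\eqref{eq:entries}, and for $p=1$ the block is $a_1(a_1+1)$.

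(c) \emph{Adjoining a pole.} Let $b$ be a complex polynomial of degree less than $p$ with $b_0=1$. Write $g(z)=(1-z)b(z)$ and $\bxi_s=(\Xi_{sj}(b))_{0\le j<p}$. The right side of~\eqref{eq:key} is the same for $i=0$ and $i=-1$. Subtracting these two instances with $f=b$ gives $\sum_s(b_{s+1}-b_s)\bxi_s=\bm0$, that is,
\[
\bxi_{-1}=-g_1\bxi_0-\dots-g_p\bxi_{p-1}.
\]
The rows of $\bXi(b)$ are $\bxi_0,\dots,\bxi_{p-1}$ and those of $\bXi(zb)$ are $\bxi_{-1},\dots,\bxi_{p-2}$. So $\bXi(zb)=\bC\,\bXi(b)$, where $\bC$ is the companion matrix with first row $(-g_1,\dots,-g_p)$ and ones on the subdiagonal. By linearity of $\bXi$, and by the characteristic polynomial of a companion matrix,
\begin{equation}\label{eq:step}
\bXi\bigl((1-\zeta z)b\bigr)=(\bI-\zeta\bC)\,\bXi(b),\qquad
\det(\bI-\zeta\bC)=g(\zeta)=(1-\zeta)\,b(\zeta).
\end{equation}
Start from $\bXi(1)=\bI$ and adjoin $\zeta_1,\dots,\zeta_p$ in turn. The $j$th step multiplies the determinant by $(1-\zeta_j)\prod_{i<j}(1-\zeta_i\zeta_j)$, which proves~\eqref{eq:TH}. The matrix $\bH_a$ has $a_p$ on its antidiagonal and zeros below it, so $\det\bH_a=(-1)^{p(p-1)/2}a_p^{\,p}$, and (c) follows.

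(d) \emph{The rank.} Since $|\zeta_j|<1$, \eqref{eq:TH} shows that $\bXi(a)$ is invertible, so $\bD_1$ has the rank of $\bH_a$. That rank is $p_0$, because $\bH_a$ vanishes outside its leading $p_0\times p_0$ block, which has $a_{p_0}\ne0$ on its antidiagonal and zeros below it. The two corner blocks share no row or column, so $\operatorname{rank}\bD=2p_0$.
\end{proof}

\begin{remark}\label{rem:factor}
Step~\eqref{eq:step} factors the matrix as well as its determinant:
\[
\bT_a+\bH_a=(\bI-\zeta_p\bC_p)\cdots(\bI-\zeta_1\bC_1),
\]
where $\bC_j$ is the $p\times p$ companion matrix with eigenvalues $1,\zeta_1,\dots,\zeta_{j-1}$ and $p-j$ zeros. Every factor on the right of~\eqref{eq:TH} is thus an eigenvalue of one of these $p$ matrices. For $p=2$,
\[
\begin{bmatrix}1+a_1&a_2\\a_1+a_2&1\end{bmatrix}
=\begin{bmatrix}1-\zeta_2-\zeta_1\zeta_2&\zeta_1\zeta_2\\-\zeta_2&1\end{bmatrix}
\begin{bmatrix}1-\zeta_1&0\\-\zeta_1&1\end{bmatrix},
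\]
and the two determinants on the right are $(1-\zeta_2)(1-\zeta_1\zeta_2)$ and $1-\zeta_1$.
\end{remark}

\begin{remark}\label{rem:weyl}
The shortest other route to~\eqref{eq:TH} that we know is the method of alternants from the theory of symmetric functions~\cite[Ch.~I]{macdonald}. One multiplies $\bT_a+\bH_a$ by the matrix $[\zeta_k^{\,j}+\zeta_k^{-j-1}]$, evaluates one determinant by Vandermonde's formula and another by Weyl's denominator formula, and divides. This requires distinct nonzero poles, followed by a passage to the limit. Step~\eqref{eq:step} needs neither determinant formula and performs no division, so it applies directly to every choice of poles.
\end{remark}

\section{The Inertia of the Corner Block}\label{sec:inertia}

Let $\mu_1\ge\dots\ge\mu_M$ be the eigenvalues of $\bR$, and let $\nu_1\ge\dots\ge\nu_M$ be the samples $S(\pi k/M)$, $0\le k<M$, in decreasing order. From the rank alone, \cite[Cor.~1]{thornton} obtains $\nu_{k+2p}\le\mu_k\le\nu_{k-2p}$. The signs of the eigenvalues of $\bD_1$ give a smaller shift for $p\ge2$.

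\begin{corollary}\label{cor:inertia}
In the setting of Theorem~\ref{thm:departure}, suppose that no pole is zero. Then $\bD_1$ has $\lceil p/2\rceil$ eigenvalues of the sign of $a_p$ and $\lfloor p/2\rfloor$ of the opposite sign. If $n_+$ and $n_-$ count its positive and negative eigenvalues, then
\[
\nu_{k+2n_-}\le\mu_k\le\nu_{k-2n_+},
\]
each inequality holding whenever its indices lie in $1,\dots,M$. The shift is therefore at most $2\lceil p/2\rceil$.
\end{corollary}

\begin{proof}
\emph{The inertia.} For $0<\tau\le1$ the polynomial $a(\tau z)$ is real and stable with no zero pole, so its corner block $\bD_1(\tau)$ is symmetric and nonsingular. By~\eqref{eq:split}, the congruent matrix $\bm E(\tau)$ with entries $\tau^{-i-j-1}D_1(\tau)_{ij}$ is
\[
E(\tau)_{ij}=\sum_{s\ge j}\tau^{2(s-j)}a_{i+s+1}a_{s-j}+\sum_{s\ge0}\tau^{2s+1}a_{i+s+1}a_{s+j+1}.
\]
This is a polynomial in $\tau$ with $\bm E(1)=\bD_1$ and $\bm E(0)=\bH_a$, which is nonsingular as well. Next, scale the entries of $\bH_a$ above the antidiagonal continuously to zero. The determinant does not change, and the end point is $a_p$ times the exchange matrix of size $p$. Inertia is constant along a path of nonsingular real symmetric matrices, and the exchange matrix has $\lceil p/2\rceil$ eigenvalues $1$ and $\lfloor p/2\rfloor$ eigenvalues $-1$.

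\emph{The interlacing.} Weyl's inequalities~\cite[Sec.~4.3]{horn} state that if $\bm A$ and $\bm B$ are real symmetric and $\bm A-\bm B$ has at most $n$ positive eigenvalues, then $\lambda_k(\bm A)\le\lambda_{k+n}(\bm B)$, with eigenvalues in increasing order. In that order $\sigma^2\bQ$ has eigenvalues $\sigma^2/\mu_k$ and $\bT_c+\bH_c$ has eigenvalues $\sigma^2/\nu_k$. The matrix $\bD=\bT_c+\bH_c-\sigma^2\bQ$ has $2n_+$ positive and $2n_-$ negative eigenvalues. Applying the inequality in both directions and taking reciprocals gives the claim.
\end{proof}

The corollary accounts for the inertias $(n_+,n_-)=(0,1)$, $(1,0)$, $(1,1)$, $(1,2)$ and $(2,2)$ measured in~\cite{thornton} on windows of orders one to four.

\section{Conclusion}

For a real, stable autoregressive process of order $p$ and a window of length $M\ge2p+1$, the departure of the precision from the cosine class follows from the single sum~\eqref{eq:key}. On the first $M-p$ rows, its terms of negative index give the scaled precision and its other terms give the factored corner block. Its symmetry between $i=0$ and $i=-1$ turns each pole into a companion-matrix factor, from which the determinant and the rank are read off. When no pole is zero, the inertia of the block depends only on $p$ and the sign of $a_p$.

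\end{document}
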